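# The Insufficiency of Group Network Codes for Independent Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group network codes generalize linear codes to arbitrary finite groups and are commonly regarded as sufficient for network coding. We show that they are insufficient when the sources are exactly independent and uniform, as the usual definition requires. We construct arbitrarily large networks in which every source can be sent at rate 1 with zero error. On such a network with $N$ nodes, every group network code with error probability below $1/2$, over any finite group and at any blocklength, has average rate $O(N^{-1/1300})$. A constant-factor loss already occurs when only one edge is restricted. In a two-source network with twelve nodes, no code approaches capacity if one specified edge carries a group characterizable function of the sources, whatever the other edges carry. This refutes the CWL statement, proposed by Wei, Langberg and Effros as a route to the edge removal problem, together with its asymptotic and piece-wise relaxations.

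## I. Introduction

A *group network code* [1] assigns a subgroup of a finite group $G$ to each source and each edge of a network. Its messages are the cosets containing one uniformly chosen element of $G$. (Section II gives formal definitions.) Linear codes are a special case, and they can fall short of capacity [2], even by a factor polynomial in the size of the network [3]. Codes over Abelian groups also fall short [4], and finer separations between restricted classes continue to be found [5]. General group codes, in contrast, are commonly taken to approach every achievable rate vector; see, for example, [6, Sec. I].

This expectation motivates an algebraic approach to the *edge removal problem* [7], [8], which asks whether deleting an edge can cost a source more rate than the capacity of that edge. No such loss occurs for linear codes [8] or for Abelian group codes [9]. Wei, Langberg and Effros [10] showed that it is enough to restrict the deleted edge alone. It need only carry a *coordinate-wise linear* (CWL) function, that is, a group homomorphism of the sources. They asked whether every code can be modified, with no loss in rate, so that a given edge carries such a function. They call this assertion the *CWL statement*.

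In this work we show that group network codes can miss the zero-error capacity by a polynomial factor. We also show that the CWL statement fails even if homomorphisms are replaced by arbitrary group characterizable functions.

The belief that groups suffice rests on the theorem of Chan and Yeung [11], by which every entropy vector is a limit of scaled entropy vectors of coset variables. Applied to a network code, that theorem yields sources that are only asymptotically independent. The definition of a group network code in [6], [10] and [12, Sec. I-C] requires independent sources. Our results concern this definition, and show that the difference cannot be removed. They do not contradict [11], or any statement that allows slightly dependent sources.

Section II sets up the model. In Theorem 1 of Section III, we prove that one group characterizable function of two independent sources forces an instance of Ingleton's inequality, with an arbitrary fourth variable. The proof uses the divergence method of Zhang and Yeung [13], who obtained the same inequality from a conditional independence assumption. Kaced, Romashchenko and Vereshchagin [14] applied that method under an assumption on supports. Our observation is that transitivity of the group action can replace these assumptions. Other conditions under which four subgroups satisfy Ingleton's inequality appear in [12].

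In Section IV, we derive the single-edge result, Theorem 2. The code that attains the higher rate is built from the AND and the OR of two bits, a classical violation of Ingleton's inequality (see [15]).

In Section V, we prove our main result, Theorem 3, which gives the polynomial gap. We first turn the example of Section IV into a building block by padding edge messages with additional sources, as in [4], [16]. We then compose the block with itself. The composition is inspired by the lexicographic products of [3] and by the use of many interleaved copies in [17]. It is arranged so that the independence needed by Theorem 1 holds exactly at every level.

Section VI concludes. Two counting arguments are deferred to the Appendix.

## II. Model and definitions

Logarithms are in base 2, and all random variables take finitely many values. Inside $H$ and $I$, juxtaposition denotes a tuple. We write $\mathbf 1$ for the all-ones vector.

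We use the model of [10]. An instance $\mathcal I$ consists of a directed acyclic graph $(\mathcal V,\mathcal E)$ with edge capacities $R_e>0$, a set $\mathcal S$ of sources, a set of terminals, and the demands of the terminals.

In a code of blocklength $n$ and rate vector $\mathbf R=(R_s)_{s\in\mathcal S}$, the source messages $X_s$ are independent, and $X_s$ is uniform on a set of size at least $2^{nR_s}$. The message $X_e$ on an edge $e$ takes at most $2^{nR_e}$ values and is a function of the messages available at the tail of $e$. Thus $X_e=\phi_e(X_{\mathcal S})$ for a *global encoding function* $\phi_e$. Each terminal decodes from its incoming messages.

The code is an *$(\epsilon,\mathbf R,n)$ code* if, with probability at least $1-\epsilon$, all terminals decode correctly. The instance is *$(\epsilon,\mathbf R,n)$-feasible* if it has such a code. Bounding the error of each terminal separately changes $\epsilon$ by at most a factor equal to the number of terminals.

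**Definition 1 (Group characterizable variables).** Random variables $(Z_f)_{f\in F}$ are *group characterizable* if there are a finite group $G$ and subgroups $(G_f)_{f\in F}$ such that, after the values of each variable are renamed, their joint distribution is that of the cosets $(gG_f)_{f\in F}$ for $g$ uniform in $G$.

For $\alpha\subseteq F$, let $G_\alpha=\bigcap_{f\in\alpha}G_f$. We use two standard facts.

- **(F1)** The tuple $Z_\alpha$ may be identified with $gG_\alpha$. Hence it is uniform on its support, and any family of such tuples is group characterizable.
- **(F2)** Conditioned on any value of $Z_\alpha$, the element $g$ is uniform on a coset of $G_\alpha$. The variables are then characterized by the group $G_\alpha$ and its subgroups $G_\alpha\cap G_f$. In particular, $Z_f$ is conditionally uniform on exactly $2^{H(Z_f|Z_\alpha)}$ values.

**Definition 2 (Group codes and functions).** A code is a *group network code* if its source and edge messages are jointly group characterizable. A function $\phi$ of the sources is *group characterizable* if the variables $(X_s)_{s\in\mathcal S}$ and $\phi(X_{\mathcal S})$ are jointly group characterizable. It is *$K$-piece-wise group characterizable* if there are group characterizable functions $\phi^{(1)},\dots,\phi^{(K)}$, possibly with different groups, such that $\phi$ agrees with at least one of them at every message vector.

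A function is *CWL* if it is a homomorphism from the direct product of the source alphabets onto its range, for some group structures on these sets. A CWL function is group characterizable [10, Claim 1]: take the direct product as $G$, and take the kernels of the function and of the coordinate projections as subgroups. Consequently, the $K$-piece-wise CWL functions of [10] are $K$-piece-wise group characterizable.

We refute the following two statements.

**Statement 1 (CWL statement [10]).** Whenever $\mathcal I$ is $(\epsilon,\mathbf R,n)$-feasible and $e^*$ is one of its edges, some $(\epsilon,\mathbf R,n)$ code for $\mathcal I$ has a CWL function $\phi_{e^*}$.

**Statement 2 (Sufficiency of group codes).** Whenever $\mathcal I$ is $(0,\mathbf R,n)$-feasible and $\epsilon,\delta>0$, there is an $(\epsilon,\mathbf R-\delta\mathbf 1,n')$ group network code for $\mathcal I$, for some $n'$.

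## III. A local condition for Ingleton's inequality

If two coset variables are independent, the group acts transitively on all pairs of their values. Any invariant function of such a pair is therefore constant, and equal to its average. The next theorem turns this observation into an information inequality. We allow conditioning on an event so as to handle decoding errors and piece-wise functions later.

**Theorem 1.** *Let $A,B,C$ be group characterizable, with $A$ and $B$ independent. Let $D$ be any random variable on the same probability space, and let $\Gamma$ be an event of probability at least $2^{-\eta}$. Write $H'$ and $I'$ for entropy and mutual information under the distribution conditioned on $\Gamma$. Then*

$$
I'(C;D)\le I'(C;D|A)+I'(C;D|B)+2\eta. \tag{1}
$$

*Proof.* Let $p$ be the original probability mass function (pmf), and let $p'$ be the pmf conditioned on $\Gamma$.

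*1) A conditional pmf.* For $a,b,c$ in the supports of $A,B,C$, respectively, put

$$
\pi(c|a,b)=\frac{p(a,c)\,p(b,c)}{p(a)\,p(b)\,p(c)},\qquad \Pi(a,b)=\sum_c\pi(c|a,b).
$$

The group $G$ acts on cosets by left multiplication, and this action preserves the joint pmf of $(A,B,C)$. Hence $\Pi(ga,gb)=\Pi(a,b)$ for all $g\in G$.

The support of $(A,B)$ is a single orbit of $G$. By independence, it is also the full product of the supports of $A$ and $B$. Thus $\Pi$ is constant. Since

$$
\sum_{a,b}p(a)p(b)\Pi(a,b)=\sum_cp(c)=1,
$$

we obtain $\Pi(a,b)=1$ for every pair $(a,b)$.

*2) Two joint distributions.* Define

$$
\begin{aligned}
q(a,b,c,d)&=p'(c,d)\,p'(a|c,d)\,p'(b|c,d),\\
r(a,b,c,d)&=p'(d)\,p'(a|d)\,p'(b|d)\,\pi(c|a,b),
\end{aligned}
$$

where each product is zero if its first factor is zero. Both are pmfs, the second by Step 1.

The marginals of $q$ on $(A,C,D)$ and on $(B,C,D)$ agree with those of $p'$. In particular, $r>0$ wherever $q>0$. Nonnegativity of the divergence between $q$ and $r$ gives

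$$
\begin{aligned}
&H'(ACD)+H'(BCD)-H'(CD)\\
&\qquad\le H'(AD)+H'(BD)-H'(D)-\mathbb E_q\log\pi .
\end{aligned}\tag{2}
$$

*3) The last term.* By (F1), wherever $\pi>0$ we have

$$
-\log\pi=H(AC)+H(BC)-H(A)-H(B)-H(C).
$$

Each of $A,B,C$ is uniform on its support, so conditioning on $\Gamma$ cannot increase its entropy. The pairs $(A,C)$ and $(B,C)$ are also uniform on their supports, and $p'\le2^\eta p$. Conditioning therefore lowers the entropy of each pair by at most $\eta$. Hence

$$
-\mathbb E_q\log\pi\le H'(AC)+H'(BC)-H'(A)-H'(B)-H'(C)+2\eta .
$$

Substituting this in (2) and rearranging gives (1). ∎

*Remark:* Exact independence is essential. Call a pair of $n$-bit words *balanced* if each of the four patterns $00,01,10,11$ occurs in exactly $n/4$ positions. Let $(A,B)$ be a uniformly chosen balanced pair, and put $C=A\wedge B$ and $D=A\vee B$, bit by bit. These variables are characterized by the symmetric group $S_n$.

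Here $I(A;B)$, $I(C;D|A)$ and $I(C;D|B)$ are all $O(\log n)$. However, with $h$ the binary entropy function,

$$
I(C;D)=\bigl(2h(1/4)-3/2\bigr)n+O(\log n)\approx0.12\,n .
$$

A similar fragility of the inequality of [13] was found in [18].

## IV. One group characterizable edge

### A. A zero-error code

Without the requirement of symmetry, the example in the remark can be adapted to independent sources. The following lemma is proved in the Appendix.

**Lemma 1.** *For every sufficiently large multiple $n$ of $100$, there are functions $c,d,w,u_1,\dots,u_4$ of $(a,b)\in\{0,1\}^n\times\{0,1\}^n$ with the following properties.*

1. *The values of $c$ and $d$ are strings of $0.82n$ bits, those of $w$ have $1.51n$ bits, and those of each $u_k$ have $0.69n$ bits.*
2. *The value of $w$ determines $(c,d)$.*
3. *Each of $(c,u_1)$, $(d,u_2)$ and $(c,d,b)$ determines $a$.*
4. *Each of $(c,u_3)$, $(d,u_4)$ and $(c,d,a)$ determines $b$.*

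### B. The instance $\mathcal I_0$

The instance has sources $1,2$, interior nodes $v,v',v_c,v_d$, and terminals $t_1,\dots,t_6$. Both sources have an edge to $v$. The edge $(v,v')$ has capacity $1.51$. The edges $e^*=(v',v_c)$ and $(v',v_d)$ have capacity $0.82$. The terminals are attached as follows.

| Terminal | $t_1$ | $t_2$ | $t_3$ | $t_4$ | $t_5$ | $t_6$ |
|---|---|---|---|---|---|---|
| Has edges from | $v_c,v$ | $v_d,v$ | $v_c,v$ | $v_d,v$ | $v_c,v_d,2$ | $v_c,v_d,1$ |
| Demands source | 1 | 1 | 2 | 2 | 1 | 2 |

The four edges $(v,t_k)$ have capacity $0.69$. All remaining edges have capacity $1$.

**Theorem 2.** *The instance $\mathcal I_0$ is $(0,(1,1),n)$-feasible for every sufficiently large multiple $n$ of $100$. On the other hand, for every $n$ and every $\epsilon<1$, an $(\epsilon,(R_1,R_2),n)$ code in which $\phi_{e^*}$ is $K$-piece-wise group characterizable satisfies*

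$$
R_1+R_2\le1.97+\frac{5}{3n}\log\frac{K}{1-\epsilon}. \tag{3}
$$

*No restriction is placed on the other edges or on the decoders.*

*Proof.* For feasibility, use the functions of Lemma 1. Send $w$ on $(v,v')$, $c$ on $e^*$, $d$ on $(v',v_d)$, and $u_k$ on $(v,t_k)$. Every other edge forwards the message available at its tail.

For the converse, put $\eta=\log(K/(1-\epsilon))$. By averaging, there is a $k$ such that the event

$$
\Gamma=\{\text{all terminals decode correctly and }X_{e^*}=\phi^{(k)}(X_1,X_2)\}
$$

has probability at least $2^{-\eta}$. Apply Theorem 1 to $A=X_1$, $B=X_2$, $C=\phi^{(k)}(X_1,X_2)$ and $D=X_{(v',v_d)}$. Inequality (1) can be written as

$$
\begin{aligned}
&H'(ACD)+H'(BCD)+H'(A)+H'(B)\\
&\quad\le H'(CD)+H'(C)+H'(D)\\
&\qquad+H'(A|C)+H'(A|D)+H'(B|C)+H'(B|D)+2\eta .
\end{aligned}\tag{4}
$$

On $\Gamma$, the variable $C$ is the message on $e^*$ and decoding is exact. Terminals $t_5$ and $t_6$ show that $H'(BCD)$ and $H'(ACD)$ are each at least $H'(AB)$. The left side of (4) is therefore at least

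$$
3H'(AB)\ge3n(R_1+R_2)-3\eta .
$$

On $\Gamma$, the pair $(C,D)$ is a function of the message on $(v,v')$, so $H'(CD)\le1.51n$. Also $H'(C),H'(D)\le0.82n$. Terminals $t_1,\dots,t_4$ show that each of the four conditional entropies in (4) is at most $0.69n$. The right side of (4) is thus at most $5.91n+2\eta$, which proves (3). ∎

**Corollary 1.** *Statement 1 is false. It remains false if one simultaneously allows any group characterizable function on $e^*$, up to $2^{o(n)}$ pieces, a vanishing loss in rate, and any fixed error probability below $1$.*

## V. A polynomial gap for group network codes

When the whole code is a group code, the loss can be amplified.

**Theorem 3.** *For every integer $L\ge1$ there is an instance $\mathcal I_L$, with $4^{6L}$ sources and $N\le3\cdot12288^L$ nodes, that has the following properties.*

1. *It is $(0,\mathbf 1,n)$-feasible for some $n$.*
2. *For every $n$ and every $\epsilon<1$, each $(\epsilon,\mathbf R,n)$ group network code for it, over any finite group, satisfies*

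$$
\frac1{|\mathcal S|}\sum_{s\in\mathcal S}R_s\le0.9925^L+\frac1n\log\frac1{1-\epsilon}. \tag{5}
$$

*If $\epsilon<1/2$, the last term may be omitted, and the average rate is at most $(N/3)^{-1/1300}$.*

In particular, Statement 2 is false. The proof occupies the rest of this section.

### A. The building block

Fix a blocklength $n_0$ for which Lemma 1 holds. The block has four inputs $a,b,m,m'$, each of $n_0$ bits. Split $m=(m_1,m_2)$ and $m'=(m_1',m_2')$ into parts of $0.82n_0$ and $0.18n_0$ bits.

The block has nine outputs, indexed by

$$
J=\{c,d,w,u_1,u_2,u_3,u_4,z,z'\}.
$$

Output $j$ has $\kappa_jn_0$ bits. We also give it a weight $\nu_j$, used only in the converse.

| Output $j$ | Value | $\kappa_j$ | $\nu_j$ |
|---|---|---|---|
| $c$ | $c(a,b)\oplus m_1$ | 0.82 | 2 |
| $d$ | $d(a,b)\oplus m_1'$ | 0.82 | 2 |
| $w$ | $(w(a,b),m_2,m_2')$ | 1.87 | 1 |
| $u_k$, $1\le k\le4$ | $u_k(a,b)$ | 0.69 | 1 |
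| $z$ | $m$ | 1 | 2 |
| $z'$ | $m'$ | 1 | 2 |

The weighted total length is

$$
\sum_{j\in J}\nu_j\kappa_j=11.91. \tag{6}
$$

Each input has three *decoding rules*. A rule lists some outputs and, after a semicolon, possibly some other inputs.

| Input | Rule 1 | Rule 2 | Rule 3 |
|---|---|---|---|
| $a$ | $c,u_1;\ m,m'$ | $d,u_2;\ m,m'$ | $c,d;\ b,m,m'$ |
| $b$ | $c,u_3;\ m,m'$ | $d,u_4;\ m,m'$ | $c,d;\ a,m,m'$ |
| $m$ | $c,d,w$ | $z$ | $z$ |
| $m'$ | $c,d,w;\ m$ | $z'$ | $z'$ |

By Lemma 1, the data listed in each rule determine the corresponding input. The outputs $z,z'$ serve only to give every input the same number of rules.

Thus twelve rules each recover $n_0$ bits, at a weighted cost of $11.91n_0$ bits. The next lemma shows that group characterizable variables admit no such saving. To be usable recursively, it assumes no bound on the entropies of the inputs, and it lets the outputs be noisy.

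**Lemma 2.** *Let $X_a,X_b,X_m,X_{m'}$ be independent, and let $X$ be their tuple. Let $(Y_j)_{j\in J}$ be conditionally independent given $X$. Suppose that $X_a,X_b,X_m,X_{m'},Y_c$ are jointly group characterizable. Let $T_{i,r}$ be the tuple of output and input variables listed in rule $r$ for input $i$. Then*

$$
\sum_{i\in\{a,b,m,m'\}}\ \sum_{r=1}^3I(X_i;T_{i,r})\le\sum_{j\in J}\nu_jI(X;Y_j). \tag{7}
$$

*Proof.* Write $A=X_a$, $B=X_b$, $M=(X_m,X_{m'})$, $C=Y_c$, $D=Y_d$ and $g_j=I(X;Y_j)$. If a tuple $T$ consists of inputs and of outputs other than $Y_j$, conditional independence gives

$$
I(X;Y_j|T)=H(Y_j|T)-H(Y_j|X)\le g_j. \tag{8}
$$

*1) The rules for $a$ and $b$.* Given any value of $M$, the variables $A$ and $B$ are independent, and $A,B,C$ are group characterizable by (F2). Apply Theorem 1 with $\eta=0$ and average over $M$ to get

$$
I(C;D|M)\le I(C;D|AM)+I(C;D|BM). \tag{9}
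$$

For any variable $Z$, the chain rule gives

$$
I(C;D|ZM)=I(C;D|M)+I(Z;CD|M)-I(Z;C|M)-I(Z;D|M). \tag{10}
$$

Substituting (10) in (9), with $Z=A$ and with $Z=B$, yields

$$
\begin{aligned}
&I(A;C|M)+I(A;D|M)+I(B;C|M)+I(B;D|M)\\
&\qquad\le I(C;D|M)+I(A;CD|M)+I(B;CD|M).
\end{aligned}\tag{11}
$$

By independence of the inputs and (8),

$$
I(A;T_{a,1})=I(A;CY_{u_1}|M)\le I(A;C|M)+g_{u_1}.
$$

The analogous bounds hold for $T_{a,2}$, $T_{b,1}$ and $T_{b,2}$. For the third rules,

$$
I(A;T_{a,3})=I(A;CD|BM),\qquad I(B;T_{b,3})=I(B;CD|AM).
$$

By (11) and the chain rule, these six terms sum to at most

$$
I(C;D|M)+2I(X;CD|M)+\sum_{k=1}^4g_{u_k}.
$$

Now take $Z=X$ in (10). Its left side is zero, so by (8),

$$
I(C;D|M)+I(X;CD|M)=I(X;C|M)+I(X;D|M)\le g_c+g_d.
$$

The six terms therefore sum to at most

$$
g_c+g_d+I(X;CD|M)+\sum_{k=1}^4g_{u_k}. \tag{12}
$$

*2) The rules for $m$ and $m'$.* The two first rules contribute

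$$
\begin{aligned}
I(X_m;CDY_w)+I(X_{m'};CDY_w|X_m)&=I(M;CDY_w)\\
&=I(X;CDY_w)-I(X;CDY_w|M)\\
&\le g_c+g_d+g_w-I(X;CD|M),
\end{aligned}\tag{13}
$$

where the last step uses the chain rule and (8). The four remaining rules contribute at most $2g_z+2g_{z'}$. Adding this to (12) and (13) proves (7). ∎

### B. The instance $\mathcal I_L$

We feed the outputs of blocks into further blocks, for $L$ levels. Each of the nine outputs of a block will be mixed with a disjoint set of other sources. This provides the conditional independence required by Lemma 2.

Let the source set be the vector space $\mathcal S=\mathbb F_4^{6L}$. We consider words over the alphabet $J$, including the empty word $\varnothing$. The following lemma is proved in the Appendix.

**Lemma 3.** *There are vectors $\theta_\sigma\in\mathcal S$, one for each word $\sigma$ of length less than $L$, with the following property. For any $\rho,\rho'\in J^L$, the family $(\theta_\sigma)$, indexed by the words that are proper prefixes of $\rho$ or of $\rho'$, is linearly independent.*

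For a word $\sigma$ of length at most $L$, let $U_\sigma$ be the span of the vectors attached to its proper prefixes. Then $\dim U_\sigma=|\sigma|$. For $|\sigma|<L$, the subspace

$$
U_{\sigma j}=U_\sigma+\mathbb F_4\theta_\sigma
$$

does not depend on $j\in J$. Let $\kappa_\sigma$ and $\nu_\sigma$ be the products of the numbers $\kappa_j$ and $\nu_j$, respectively, over the letters of $\sigma$.

*Items and cells.* An *item* of level $\ell\le L$ is a pair $(\sigma,P)$, where $\sigma\in J^\ell$ and $P$ is a coset of $U_\sigma$. The items of level $0$ are the pairs $(\varnothing,\{s\})$, one for each source $s$.

A *cell* of level $\ell<L$ is a pair $(\sigma,Q)$, where $\sigma\in J^\ell$ and $Q$ is a coset of $U_\sigma+\mathbb F_4\theta_\sigma$. Its inputs are the four items $(\sigma,P)$ with $P\subset Q$, which we name $a,b,m,m'$ in an arbitrary fixed order. Its output $j$ is the item $(\sigma j,Q)$.

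Every item of level less than $L$ is an input of exactly one cell. Every item of positive level is an output of exactly one cell.

*Bottleneck edges.* For each item $(\rho,P)$ of level $L$, the network has two nodes joined by a *bottleneck edge* $e_{\rho,P}$ of capacity $\kappa_\rho$. The tail of this edge has an incoming edge from each source in $P$, and no others. Its head has no other incoming edge.

*Views.* For each $\tau=(\tau_0,\dots,\tau_{L-1})\in\{1,2,3\}^L$ and each item $(\sigma,P)$, we define a set $\mathcal W_\tau(\sigma,P)$ of bottleneck edges and sources, called its *view*. At level $L$, put

$$
\mathcal W_\tau(\rho,P)=\{e_{\rho,P}\}.
$$

At level $\ell<L$, suppose that $(\sigma,P)$ is input $i$ of the cell $(\sigma,Q)$, and take rule $\tau_\ell$ for input $i$. Then $\mathcal W_\tau(\sigma,P)$ is the union of

- the views $\mathcal W_\tau(\sigma j,Q)$ of the outputs $j$ listed in that rule, and
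- the source sets $P'$ of the inputs $(\sigma,P')$ listed in that rule.

A view of level $\ell$ depends on $\tau$ only through $\tau_\ell,\dots,\tau_{L-1}$.

*Terminals.* For each source $s$ and each $\tau$, a terminal $t_{s,\tau}$ demands $s$. It has an edge from every source in $\mathcal W_\tau(\varnothing,\{s\})$ and from the head of every bottleneck edge in that view. All edges other than the bottleneck edges have capacity $2^L$.

There are $9^L4^{5L}$ bottleneck edges, so the number of nodes is

$$
N=4^{6L}+2\cdot9^L4^{5L}+3^L4^{6L}=4096^L+2\cdot9216^L+12288^L\le3\cdot12288^L .
$$

### C. Proof of Theorem 3

*1) Feasibility.* Let $n=n_0^L$, and let each source message have $n$ bits. By induction on the level, we give each item $(\sigma,P)$ a value of $\kappa_\sigma n$ bits that depends only on $X_P=(X_s)_{s\in P}$.

At level $0$, the value is the source message. In a cell $(\sigma,Q)$ of level $\ell<L$, the four input values have common length

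$$
\kappa_\sigma n=(\kappa_\sigma n_0^\ell)\,n_0^{L-\ell}.
$$

This is a multiple of $n_0$, because each $\kappa_jn_0$ is an integer. Cut the inputs into pieces of $n_0$ bits and apply the building block piece by piece. Concatenating the results defines the nine output values, which depend only on $X_Q$.

The tail of $e_{\rho,P}$ receives $X_P$ and sends the value of $(\rho,P)$. All other edges forward messages, which their capacities permit since $\max(1,\kappa_\rho)\le2^L$.

By downward induction, the messages in a view determine the value of its item. Indeed, the outputs listed in the relevant rule are known by induction, and the listed inputs can be computed from their sources. At level $0$, this says that every terminal decodes without error.

*2) Conditional independence.* Now consider any $(\epsilon,\mathbf R,n)$ group network code. Let $Y_\tau(\sigma,P)$ be the tuple of source and edge messages indexed by $\mathcal W_\tau(\sigma,P)$. We claim that it is a function of the sources in

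$$
\Omega(\sigma,P)=\bigcup_{\rho\in J^L\text{ with prefix }\sigma}(P+U_\rho).
$$

At level $L$, this follows from the incoming edges at the tail of the bottleneck edge. Below level $L$, let $(\sigma,Q)$ be the cell of which $(\sigma,P)$ is an input. For each $\rho\in J^L$ with prefix $\sigma$ we have $Q\subseteq Q+U_\rho=P+U_\rho$. Thus $\Omega(\sigma,P)$ contains $Q$ and every $\Omega(\sigma j,Q)$, and the claim follows by downward induction.

Fix a cell $(\sigma,Q)$ and distinct $j,j'\in J$. Let $\rho,\rho'\in J^L$ have prefixes $\sigma j$ and $\sigma j'$, respectively. Their common proper prefixes are exactly the prefixes of $\sigma$, including $\sigma$ itself. Lemma 3 therefore gives

$$
U_\rho\cap U_{\rho'}=U_\sigma+\mathbb F_4\theta_\sigma,
\qquad\text{and hence}\qquad
(Q+U_\rho)\cap(Q+U_{\rho'})=Q .
$$

The nine sets $\Omega(\sigma j,Q)\setminus Q$ are thus pairwise disjoint. Since the sources are independent, the nine variables $Y_\tau(\sigma j,Q)$ are conditionally independent given $X_Q$.

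*3) One level.* For $\tau$ uniform in $\{1,2,3\}^L$, define

$$
\gamma(\sigma,P)=\mathbb E_\tau\,I\bigl(X_P;Y_\tau(\sigma,P)\bigr).
$$

Fix a cell $(\sigma,Q)$ of level $\ell$, and fix $\tau_{\ell+1},\dots,\tau_{L-1}$. The four variables $X_P$ belonging to its inputs are independent. Together with the variables $Y_j=Y_\tau(\sigma j,Q)$, they are group characterizable by (F1). By Step 2, all hypotheses of Lemma 2 hold.

If $(\sigma,P)$ is input $i$, the tuple $T_{i,r}$ of Lemma 2 consists of the same messages as $Y_\tau(\sigma,P)$ with $\tau_\ell=r$. Averaging (7) over $\tau_{\ell+1},\dots,\tau_{L-1}$ gives

$$
3\sum_{P\subset Q}\gamma(\sigma,P)\le\sum_{j\in J}\nu_j\,\gamma(\sigma j,Q), \tag{14}
$$

where the left sum is over the four inputs of the cell.

*4) All levels.* Let

$$
\Phi_\ell=\sum_{(\sigma,P)\text{ of level }\ell}\nu_\sigma\,\gamma(\sigma,P).
$$

Multiply (14) by $\nu_\sigma$ and sum over the cells of level $\ell$. This gives $3\Phi_\ell\le\Phi_{\ell+1}$.

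At level $L$, the capacity constraint gives $\gamma(\rho,P)\le n\kappa_\rho$. Each $U_\rho$ has $|\mathcal S|/4^L$ cosets. Hence, by (6),

$$
\Phi_0\le3^{-L}\Phi_L\le\frac{n|\mathcal S|}{12^L}\sum_{\rho\in J^L}\nu_\rho\kappa_\rho
=n|\mathcal S|\left(\frac{11.91}{12}\right)^L=n|\mathcal S|\,0.9925^L. \tag{15}
$$

*5) Decoding.* The messages entering $t_{s,\tau}$ are functions of $Y=Y_\tau(\varnothing,\{s\})$. By (F2), given $Y$, the message $X_s$ is uniform on $k=2^{H(X_s|Y)}$ values. Every decoder therefore succeeds with probability at most $1/k$, so $k\le1/(1-\epsilon)$. It follows that

$$
\gamma(\varnothing,\{s\})\ge nR_s-\log\frac1{1-\epsilon}.
$$

Summing over $s$ and using (15) proves (5).

If $\epsilon<1/2$, the integer $k$ equals $1$, as also observed in [10, Theorem 4], and the error term disappears. Finally, $0.9925<12288^{-1/1300}$ and $12288^L\ge N/3$, so $0.9925^L\le(N/3)^{-1/1300}$. ∎

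*Remark:* The converse uses only that the sources and the bottleneck messages are jointly group characterizable. The remaining edges and all decoders may be arbitrary.

## VI. Conclusion

For exactly independent uniform sources, group network codes can miss the zero-error capacity by a polynomial factor, whatever the group. Requiring a group characterizable function on a single edge can already cost a constant factor. The obstruction is that the group must act transitively on message vectors, and this symmetry forces an inequality that general codes violate.

In particular, the edge removal problem cannot be reduced to the CWL case, or to the group case, by modifying codes without loss of rate. We have not addressed the truth of the edge removal statement itself, in general or for non-Abelian group codes. We also leave open the best exponent in Theorem 3, and whether restricting a single edge to group characterizable functions can cost an unbounded factor.

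## References

[1] T. H. Chan, "On the optimality of group network codes," *Proc. IEEE ISIT*, 2005.

[2] R. Dougherty, C. Freiling, and K. Zeger, "Insufficiency of linear coding in network information flow," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[3] A. Blasiak, R. Kleinberg, and E. Lubetzky, "Lexicographic products and the power of non-linear network coding," *Proc. IEEE FOCS*, 2011.

[4] T. Chan and A. Grant, "Dualities between entropy functions and network codes," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[5] S. Khazaei, "Separating Abelian and homomorphic entropy cones," arXiv:2608.09543, 2026.

[6] F. Wei, M. Langberg, and M. Effros, "Towards an operational definition of group network codes," arXiv:2002.00781, 2020.

[7] T. Ho, M. Effros, and S. Jalali, "On equivalence between network topologies," *Proc. Allerton Conf.*, 2010.

[8] S. Jalali, M. Effros, and T. Ho, "On the impact of a single edge on the network coding capacity," *Proc. Information Theory and Applications Workshop*, 2011.

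[9] F. Wei and M. Langberg, "The effect of removing a network communication edge: Group network codes," *Proc. Allerton Conf.*, 2017.

[10] F. Wei, M. Langberg, and M. Effros, "A local perspective on the edge removal problem," arXiv:1907.01133, 2019.

[11] T. H. Chan and R. W. Yeung, "On a relation between information inequalities and group theory," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[12] W. Mao, M. Thill, and B. Hassibi, "On the Ingleton-violations in finite groups," arXiv:1202.5599.

[13] Z. Zhang and R. W. Yeung, "A non-Shannon-type conditional inequality of information quantities," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[14] T. Kaced, A. Romashchenko, and N. Vereshchagin, "A conditional information inequality and its combinatorial applications," arXiv:1501.04867.

[15] D. Hammer, A. Romashchenko, A. Shen, and N. Vereshchagin, "Inequalities for Shannon entropy and Kolmogorov complexity," *J. Comput. Syst. Sci.*, vol. 60, 2000.

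[16] M. Effros, S. El Rouayheb, and M. Langberg, "An equivalence between network coding and index coding," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[17] M. Braverman, S. Garg, and A. Schvartzman, "Coding in undirected graphs is either very helpful or not helpful at all," *Proc. ITCS*, 2017.

[18] T. Kaced and A. Romashchenko, "Conditional information inequalities for entropic and almost entropic points," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

## Appendix

### I. Proof of Lemma 1

We first use a standard covering argument to make every input pair balanced. Pairs of $n$-bit words have at most $(n+1)^3$ joint types. Since $4$ divides $n$, the balanced pairs form a largest type class. A uniformly random pair is thus balanced with probability at least $(n+1)^{-3}$.

Choose $\Lambda=2n(n+1)^3$ pairs $(x_\lambda,y_\lambda)$ independently and uniformly. For a fixed $(a,b)$, the probability that none of the pairs $(a\oplus x_\lambda,b\oplus y_\lambda)$ is balanced is at most $e^{-2n}$. Since $4^ne^{-2n}<1$, some choice of the $\Lambda$ pairs works for every $(a,b)$. Fix such a choice.

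Given $(a,b)$, let $\lambda$ be the first index for which $(\tilde a,\tilde b)=(a\oplus x_\lambda,b\oplus y_\lambda)$ is balanced. Define

$$
c=(\lambda,\tilde a\wedge\tilde b),\qquad d=(\lambda,\tilde a\vee\tilde b),\qquad w=(\lambda,\tilde a\wedge\tilde b,\tilde a\vee\tilde b).
$$

Each of $c$ and $d$ takes at most

$$
\Lambda\binom n{n/4}\le\Lambda\,2^{h(1/4)n}\le\Lambda\,2^{0.812n}
$$

values, and $w$ takes at most

$$
\Lambda\binom{n}{n/4,\;n/2,\;n/4}\le\Lambda\,2^{1.5n}
$$

values. For large $n$, they can therefore be encoded injectively by strings of the stated lengths. Clearly $w$ determines $(c,d)$.

Given $c$, the word $\tilde a$ is obtained by changing $n/4$ of the $3n/4$ zeros of $\tilde a\wedge\tilde b$ to ones. Given $d$, it is obtained by changing $n/4$ of the $3n/4$ ones of $\tilde a\vee\tilde b$ to zeros. The same holds for $\tilde b$. In each of these four cases, the number of candidates is

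$$
\binom{3n/4}{n/4}\le2^{(3/4)h(1/3)n}\le2^{0.69n}.
$$

Let $u_1$ and $u_2$ be the lexicographic ranks of $\tilde a$ among its candidates given $c$ and given $d$, respectively. Define $u_3$ and $u_4$ in the same way for $\tilde b$. Both $c$ and $d$ contain $\lambda$, so recovering $\tilde a$ or $\tilde b$ recovers $a$ or $b$.

Finally,

$$
a\oplus b=(\tilde a\wedge\tilde b)\oplus(\tilde a\vee\tilde b)\oplus x_\lambda\oplus y_\lambda .
$$

Hence $(c,d)$, together with either of $a$ and $b$, determines the other. ∎

### II. Proof of Lemma 3

Choose the vectors $\theta_\sigma$ independently and uniformly in $\mathbb F_4^{6L}$. A pair $(\rho,\rho')$ involves at most $2L$ of them. These have fewer than $4^{2L}$ nontrivial linear combinations, and each combination vanishes with probability $4^{-6L}$. There are $81^L$ pairs, so the probability that some pair violates the required independence is at most

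$$
81^L\,4^{2L}\,4^{-6L}=(81/256)^L<1 .
$$

A suitable choice of vectors therefore exists. ∎
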